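\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NODE}{\mathrm{NODE}}
\DeclareMathOperator{\dist}{dist}

\title{Training infinitely deep ResNets of any width\\ from an arbitrary initial risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

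\begin{abstract}
We consider gradient flow for infinitely deep ResNets whose residuals are single hidden layer perceptrons. It is known to reach a global minimizer if the initial risk is at most of order $(\lambda_0/N)^3$, where $N$ is the number of samples and $\lambda_0$ is a kernel eigenvalue that vanishes when the width is less than $N$. We first raise this threshold to $(\lambda_0/N)^2$ and show that the exponent of $\lambda_0$ is then optimal. Our main result is that a suitable initialization removes both the condition on the risk and the condition on the width. In dimension $d\ge2$, we reset one neuron per layer of an arbitrary Fixup initialization, using only a resolution parameter and without changing the function computed by the network. From there, gradient flow for the square loss interpolates, at an exponential rate, every dataset satisfying an explicit separation condition. After a random choice of axes, any given dataset with distinct inputs and distinct labels is covered with probability arbitrarily close to one. For the usual smooth activations the new weights have polynomial size. The result holds down to width one, and no channel, normalization, output scaling or regularization is added to the model.

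\medskip\noindent
\textit{Keywords:} Neural ODEs, mean-field models, gradient flow, initialization, Polyak--\L{}ojasiewicz inequality, separation of time scales.
\end{abstract}

\section{Introduction}

Deep networks are trained by descending a non-convex risk, and the descent often ends at a global minimizer. For non-linear networks, most explanations of this fact rely on width. If the layers are wide compared with the number of samples, the tangent kernel is well conditioned and remains so during training~\cite{Du}. At infinite width, training becomes a flow of probability measures, whose limit is optimal under suitable assumptions when it exists~\cite{CB}.

For Residual Neural Networks (ResNets)~\cite{He} the depth can be sent to infinity as well, which gives a Neural Ordinary Differential Equation (NODE)~\cite{Chen}. Barboni, Peyr\'e and Vialard~\cite{BPV} described the training of NODEs of arbitrary width as a gradient flow for a conditional Optimal Transport distance. They proved its convergence when the layers are wide enough and the initial risk is small enough. The second condition is severe: if the network is initialized at the identity, each label must almost coincide with its input. Yet in dimension at least two, a ReLU NODE with one neuron per layer can send any finite family of distinct points to any other~\cite{RZ}. We ask whether gradient flow can find interpolating networks of this kind.

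\paragraph{Notations}
The Euclidean norm is $|\cdot|$ and the Wasserstein distance is $\mathcal W_2$. Superscripts index data points and subscripts index coordinates. The $C^k$ norm of a function is the largest of the uniform norms of its derivatives of order at most $k$.

\subsection{Mean-field NODEs}

A neuron with weights $\om=(u,w,b)\in\Omega=\R^d\times\R^d\times\R$ computes $\phi(\om,x)=u\,\sigma(w^\top x+b)$. The following assumption, which is that of~\cite{BPV}, is in force throughout.

\begin{assumption}
The activation $\sigma$ is $C^2$ and $M:=|\sigma(0)|+\|\sigma'\|_\infty$ is finite.
\end{assumption}

The parameter set $\Pp$ consists of the probability measures $\mu$ on $[0,1]\times\Omega$ with Lebesgue first marginal and finite energy $\Ee(\mu)=\int|\om|^2\dd\mu$. The disintegration $\mu(\cdot|s)$ is the distribution of the neurons at depth $s$. For a network of finite width it is an empirical measure. We equip $\Pp$ with the conditional Optimal Transport distance
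\[
\W(\mu,\mu')^2=\int_0^1\mathcal W_2\big(\mu(\cdot|s),\mu'(\cdot|s)\big)^2\dd s .
\]

\begin{defn}[NODE]
For $\mu\in\Pp$ and $x\in\R^d$, set $\NODE_\mu(x)=x_\mu(1)$, where
\[
\dot x_\mu(s)=F_{\mu(\cdot|s)}(x_\mu(s)),\qquad x_\mu(0)=x,\qquad
F_{\mu(\cdot|s)}(x)=\int_\Omega\phi(\om,x)\dd\mu(\om|s).
\]
\end{defn}

\subsection{Supervised learning problem}

Given a dataset $(x^i,y^i)_{1\le i\le N}$ and a smooth loss $\ell\ge0$, the risk is
\[
L(\mu)=\frac1N\sum_{i=1}^N\ell\big(x^i_\mu(1),y^i\big).
\]
For the square loss $\ell(x,y)=\frac12|x-y|^2$ we have $L(\mu)=|r_\mu|^2/(2N)$, where $r_\mu=(x^i_\mu(1)-y^i)_i\in(\R^d)^N$ is the error. The map $\NODE_\mu$ is injective, so distinct inputs can only be fitted to distinct labels.

The conditioning of the features is measured by
\[
\lambda(\mu)=\int_0^1\lambda_{\min}(\mathbb K_\mu(s))\dd s,\qquad
\mathbb K_\mu(s)_{ii'}=\int_\Omega\sigma(w^\top x^i_\mu(s)+b)\,\sigma(w^\top x^{i'}_\mu(s)+b)\dd\mu(\om|s).
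\]
For losses with $|\nabla_x\ell|^2\ge2\ell$, the main theorem of~\cite{BPV} (Theorem~4.2 there) gives exponential convergence of the gradient flow from $\mu_0$ to a global minimizer if
\begin{equation}\label{old}
\lambda_0:=\lambda(\mu_0)>0\qquad\text{and}\qquad L(\mu_0)<c\,(\lambda_0/N)^3 ,
\end{equation}
where $c$ depends on the energy of $\mu_0$. The rank of $\mathbb K_\mu(s)$ is at most the width, so the first condition requires a width of at least $N$.

\subsection{Related works and contributions}

\paragraph{Local convergence}
Results based on a Polyak--\L{}ojasiewicz (P-\L{}) inequality near the initialization are also available for linearly parameterized residuals~\cite{BPV22}, for finite width~\cite{Marion} and, more recently, for mean-field Transformers~\cite{BHFP,HL}. The small-risk condition can be enforced by adding channels and rescaling the output~\cite[Sec.~4.4]{BPV}, in the spirit of lazy training~\cite{COB}. This changes the model, and in particular removes the constraint that the outputs never collide. Our local result uses the known idea of following the least singular value of the Jacobian instead of the least eigenvalue of the kernel~\cite{OS}.

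\paragraph{Results without a small initial risk}
The works~\cite{Lu,Ding} prove optimality of the limit under the assumption that the flow converges. With a regularization, one has convergence to a critical point~\cite{Isobe} or generic local P-\L{} inequalities~\cite{DD}. Global rates for linear ResNets are obtained in~\cite{ZP} under an a priori bound along training. Closest to our question, Gassiat and Suciu~\cite{GS} show that a rough initialization makes gradient flow solve the control problem for step-2 nilpotent systems. They point out that the convergence results for ResNets typically tie the width to the number of samples. Chizat~\cite{Chizat} shows that depth can replace width over finite training horizons.

\paragraph{Controllability and designed initializations}
Interpolation by narrow NODEs is proved in~\cite{RZ,ASZ} with weights computed from the data. There, some coordinates are moved while the others serve to identify the points, as in coupling layers~\cite{NICE}. We borrow this two-step scheme, and our task is to make gradient flow carry it out. Designed initializations have been used for other architectures, to emulate algorithms~\cite{AS} or to memorize data~\cite{BAM}. Two time scales, imposed through the learning rates, are used for shallow networks in~\cite{MB}.

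\paragraph{Contributions}
Section~\ref{sec:gf} recalls the properties of the gradient flow. In Section~\ref{sec:local} we replace the cube in~\eqref{old} by a square, with no additional assumption (Theorem~\ref{thm:local}). The exponent of $\lambda_0$ cannot be lowered further (Proposition~\ref{prop:sharp}).

Our main result, Theorem~\ref{thm:main}, dispenses with both conditions in~\eqref{old} for the square loss. For $d\ge2$ and any non-affine activation, we construct an identity initialization from which gradient flow fits all the datasets that are generic at a prescribed resolution. A random version of it fits any given dataset with distinct inputs and distinct labels with high probability (Corollary~\ref{cor:random}). To our knowledge, convergence from an arbitrary initial risk had not been proved for this model without modifying the architecture, even at infinite width. The initialization is designed for this purpose, and we make no such claim for the standard ones.

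\section{Gradient flow dynamics}\label{sec:gf}

For $\mu\in\Pp$ and $\xi=(\xi^i)_i\in(\R^d)^N$, the adjoint variables are the solutions of
\begin{equation}\label{adjoint}
\dot p^i(s)=-\D F_{\mu(\cdot|s)}(x^i_\mu(s))^\top p^i(s),\qquad p^i(1)=\xi^i .
\end{equation}
They define a linear map $G_\mu:(\R^d)^N\to L^2(\mu;\Omega)$ by
\[
G_\mu\xi(s,\om)=\sum_{i=1}^N\D_\om\phi(\om,x^i_\mu(s))^\top p^i(s).
\]
We write $\|G_\mu\xi\|$ for the norm in $L^2(\mu)$. Keeping only the derivative in $u$ gives
\begin{equation}\label{upart}
\|G_\mu\xi\|^2\ge\int\Big|\sum_{i=1}^N\sigma(w^\top x^i_\mu(s)+b)\,p^i(s)\Big|^2\dd\mu(s,\om).
\end{equation}

\begin{defn}[Gradient flow]
Let $\nabla L[\mu]=\frac1NG_\mu\xi$ with $\xi^i=\nabla_x\ell(x^i_\mu(1),y^i)$. A gradient flow is a locally absolutely continuous curve $(\mu_t)_{t\ge0}$ in $(\Pp,\W)$ solving $\partial_t\mu_t=\mathrm{div}_\om(\mu_t\nabla L[\mu_t])$ in the weak sense.
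\end{defn}

\begin{prop}[{\cite[Sections 2, 3 and Appendix A]{BPV}}]\label{prop:facts}
\leavevmode
\begin{enumerate}
\item The space $(\Pp,\W)$ is complete, and $\W$ is attained by a measurable family of optimal couplings of the layers. On sets of bounded energy, $\mu\mapsto x_\mu\in C([0,1],\R^d)$ is bounded and Lipschitz, uniformly over bounded inputs.
\item Along a gradient flow the outputs are locally absolutely continuous, and
\[
\frac{\mathrm d}{\mathrm dt}L(\mu_t)=-\|\nabla L[\mu_t]\|^2,\qquad
\W(\mu_{t},\mu_{t'})\le\int_{t}^{t'}\|\nabla L[\mu_\theta]\|\dd\theta\quad(t\le t').
\]
For the square loss, the error $r_t=r_{\mu_t}$ satisfies $\dot r_t=-\frac1NG_{\mu_t}^*G_{\mu_t}r_t$ for a.e.\ $t$.
\item If $\mu_0$ is compactly supported, there is a unique gradient flow starting from it. It is the pushforward of $\mu_0$ along the characteristics, and its support is bounded on bounded time intervals.
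\end{enumerate}
\end{prop}

At finite width this is the usual $L^2$ gradient flow on the weights. We will use the following classical consequence of item~2.

\begin{lem}\label{lem:length}
Every gradient flow satisfies $\W(\mu_t,\mu_0)\le\sqrt{tL(\mu_0)}$. If $\|\nabla L[\mu_t]\|^2\ge mL(\mu_t)$ on $[t_1,T)$ for some $m>0$, then on this interval $L(\mu_t)\le e^{-m(t-t_1)}L(\mu_0)$ and the curve has length at most $2\sqrt{L(\mu_0)/m}$.
\end{lem}

\begin{proof}
The first two bounds follow from the Cauchy--Schwarz and Gr\"onwall inequalities. For the length, $-\frac{\mathrm d}{\mathrm dt}\sqrt{L}\ge\frac{\sqrt m}2\|\nabla L\|$ while $L>0$, and the curve is constant once $L=0$.
\end{proof}

\section{A sharp local convergence condition}\label{sec:local}

Condition~\eqref{old} comes from the Lipschitz continuity of $\lambda$. We gain a factor $N/\lambda_0$ by observing that $\sqrt\lambda$ is Lipschitz too.

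\begin{thm}\label{thm:local}
Assume $|\nabla_x\ell|^2\ge2\ell$ and let $\mu_0\in\Pp$. There is $c>0$, depending only on $\sigma$, $d$ and upper bounds on $\Ee(\mu_0)$ and $\max_i|x^i|$, such that if
\[
L(\mu_0)<c\,(\lambda_0/N)^2,
\]
then every gradient flow from $\mu_0$ converges in $\Pp$ and satisfies $L(\mu_t)\le e^{-c\lambda_0t/N}L(\mu_0)$.
\end{thm}

\begin{proof}
All the constants below have the stated dependence. Let $\W(\mu,\mu_0)\le1$. We have
\[
\lambda_{\min}(\mathbb K_\mu(s))^{1/2}=\min_{|a|=1}\Big\|\sum_ia^i\sigma(w^\top x^i_\mu(s)+b)\Big\|_{L^2(\mu(\cdot|s))}.
\]
By Proposition~\ref{prop:facts}, for any $\om$ and $\om_0=(u_0,w_0,b_0)$,
\[
\big|\sigma(w^\top x^i_\mu(s)+b)-\sigma(w_0^\top x^i_{\mu_0}(s)+b_0)\big|\le C|\om-\om_0|+C|w_0|\,\W(\mu,\mu_0).
\]
Using an optimal coupling at depth $s$ and $\sum_i|a^i|\le\sqrt N$, the minima for $\mu$ and for $\mu_0$ differ by at most
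\[
C\sqrt N\Big(\mathcal W_2(\mu(\cdot|s),\mu_0(\cdot|s))+\|w\|_{L^2(\mu_0(\cdot|s))}\W(\mu,\mu_0)\Big).
\]
The triangle inequality in $L^2([0,1])$ gives $|\sqrt{\lambda(\mu)}-\sqrt{\lambda_0}|\le C'\sqrt N\,\W(\mu,\mu_0)$. Also $\lambda_0\le C'$, by comparison with a diagonal entry of the kernel. Hence $\lambda\ge\lambda_0/4$ on a ball around $\mu_0$ of radius $R=c_1\sqrt{\lambda_0/N}\le1$.

By~\eqref{adjoint}, $|p^i(s)|\ge e^{-M\Ee(\mu)}|\xi^i|$. On this ball, \eqref{upart} and the assumption on $\ell$ therefore give $\|\nabla L\|^2\ge mL$ with $m=c_2\lambda_0/N$. If $L(\mu_0)<mR^2/4$, Lemma~\ref{lem:length} shows that the flow cannot reach the boundary of the ball. It then has finite length, so it converges, and its risk decays at rate $m$.
\end{proof}

\begin{prop}[Optimality of the exponent]\label{prop:sharp}
Assume $\sigma(z)=z$ on $[-1,1]$ and consider the square loss with $N=2$. There are data in the unit ball and initializations of energy at most $1$, with $\lambda_0>0$ arbitrarily small, such that $L(\mu_0)\le2\lambda_0^2$ and $\inf_tL(\mu_t)>0$.
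\end{prop}

\begin{proof}
Fix a unit vector $v$ and $a_0\in(0,1/2]$. Take the inputs $\pm v$, the labels $\pm(1-a_0^2)v$ and
\[
\mu_t(\cdot|s)=\tfrac12\delta_{(a_tv,\,a_tv,\,0)}+\tfrac12\delta_{(0,0,1)},\qquad 0<a_t\le a_0 .
\]
The trajectories are $\pm e^{a_t^2s/2}v$. The adjoint variables are $\pm\theta_te^{a_t^2(1-s)/2}v$, where $\theta_t=e^{a_t^2/2}-1+a_0^2$. Thus $\nabla L[\mu_t]$ equals $a_t\theta_te^{a_t^2/2}(v,v,0)$ at the first atom and vanishes at the second. So $(\mu_t)$ is the gradient flow when $\dot a_t=-a_t\theta_te^{a_t^2/2}$, an equation that keeps $a_t$ in $(0,a_0]$. We get $L(\mu_t)=\theta_t^2/2\in[a_0^4/2,\,2a_0^4]$ for all $t$. The eigenvalues of $\mathbb K_{\mu_0}(s)$ are $1$ and $a_0^2e^{a_0^2s}$, so $a_0^2\le\lambda_0\le2a_0^2$.
\end{proof}

\section{Convergence from an arbitrary initial risk}\label{sec:global}

From now on $d\ge2$, $\ell$ is the square loss and $\sigma$ is not affine.

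\subsection{Generic datasets and main result}

Fix a resolution $\eta\in(0,1/4]$. A \emph{frame} consists of an orthonormal basis $(e_1,\dots,e_d)$ and an offset $\beta\in[0,\eta)$. Coordinates are taken in this basis. We write $\Gamma=\beta+\eta\mathbb Z$, and we call the components of $\R\setminus\Gamma$ \emph{cells}.

\begin{defn}[Generic dataset]
A dataset is \emph{$\eta$-generic} if, for all $i$ and all $i'\ne i$,
\[
|x^i|,|y^i|\le\eta^{-1},\qquad|x^i_2-x^{i'}_2|\ge\eta,\qquad|y^i_1-y^{i'}_1|\ge\eta,\qquad\dist(y^i_1,\Gamma)\ge\eta^2 .
\]
\end{defn}

No relation between inputs and labels is required. Note that $N\le4\eta^{-2}$. We call $\nu\in\Pp$ a \emph{Fixup} initialization~\cite{Fixup} if it is concentrated on $\{u=0\}$.

\begin{thm}\label{thm:main}
Fix $\eta$, a frame, a Fixup initialization $\nu$ and $\alpha\in(0,1]$. There is a step function $\om^\circ:[0,1]\to\Omega$ such that the parameter
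\[
\mu^\circ(\cdot|s)=(1-\alpha)\,\nu(\cdot|s)+\alpha\,\delta_{\om^\circ(s)}
\]
has the following properties.
\begin{enumerate}
\item $\NODE_{\mu^\circ}$ is the identity of $\R^d$.
\item There is a neighborhood $\mathcal U$ of $\mu^\circ$ in $\Pp$ such that, for every $\eta$-generic dataset, every gradient flow with $\mu_0\in\mathcal U$ converges in $\Pp$ to a global minimizer and satisfies
\[
L(\mu_t)\le2e^{-t}L(\mu_0)\qquad\text{for all }t\ge0 .
\]
\item If $\sigma=\cos$, or if $\sigma''(z)=O(|z|^{-3})$ at infinity, then
\[
\sup_s|\om^\circ(s)|\le C_\sigma\Big(\frac{d\,(1+\Ee(\nu))}{\alpha\eta}\Big)^{C},
\]
where $C$ is an absolute constant and $C_\sigma$ depends only on $\sigma$.
\end{enumerate}
\end{thm}

\begin{rem}
At finite width, take for $\alpha$ the inverse of the width and for $\nu$ the distribution of all the neurons but one. The theorem then says that resetting one neuron per layer is enough. For $\alpha=1$ the network has width one, and $\lambda(\mu^\circ)=0$ as soon as $N\ge2$. Item~3 covers $\tanh$, the sigmoid, softplus, GeLU and Swish.
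\end{rem}

\paragraph{Strategy}
Suppose that the initial network squeezes a coordinate and later restores it. The layers in between then have a large effect on this coordinate and barely depend on it, so they learn a shear. We use two such squeezes. The first lets the network move $x_1$ as a function of $x_2$. The second lets it move $x_2,\dots,x_d$ as functions of $x_1$. The first squeeze is the stronger, so the first coordinates of the labels are fitted first. They are distinct, which makes the second shear well conditioned.

The difficulty is that the fast shear keeps training afterwards. It could exploit the slope of the slow shear and pull the first coordinates away from their labels. To prevent this, the slow shear reads $x_1$ through a staircase, which is almost flat near generic labels.

\subsection{Construction of the initialization}

We start from an approximation result, proved in Appendix~\ref{app}. For $\Lambda\ge2$, let $\mathcal F_\Lambda$ be the set of functions in $C^4(\R)$ with support in $[-\Lambda,\Lambda]$ and $C^4$ norm at most $\Lambda$.

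\begin{lem}\label{lem:dictionary}
There are $B\ge1$ and functions $\sigma_k(z)=\sigma(w_kz+b_k)$, $1\le k\le n$, with $|w_k|,|b_k|\le B$, such that every $f\in\mathcal F_\Lambda$ is within $1/\Lambda$ in $C^2([-\Lambda,\Lambda])$ of a function $\frac1n\sum_ka_k\sigma_k$ with $|a_k|\le B$. For the activations in item~3 of Theorem~\ref{thm:main}, one can take $B\le C_\sigma\Lambda^{11}$.
\end{lem}

We apply it with $\Lambda=C_0\eta^{-8}$, where $C_0$ is a large absolute constant. A \emph{scalar network} is a function $\frac1n\sum_ka_k\sigma_k$ with $|a_k|\le2B$. Set
\[
H=10\eta^{-2},\qquad I=[-H,H],\qquad\Pi=\{z\in\R:\dist(z,\Gamma)\ge\eta^2/2\}.
\]

\begin{lem}[Features, contraction and staircase]\label{lem:scalar}
\leavevmode
\begin{enumerate}
\item[(a)] If $z^1,\dots,z^N\in I$ are at mutual distance at least $\eta^2/2$, then for all $c^1,\dots,c^N\in\R^d$,
\[
\frac1n\sum_k\Big|\sum_i\sigma_k(z^i)c^i\Big|^2\ge\frac1{4B^2}\sum_i|c^i|^2 .
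\]
\item[(b)] There is a scalar network $h$ whose flow $\Phi_\tau$ satisfies, for $z\in2I$ and $\tau\ge0$,
\[
|\Phi_\tau(z)|\le|z|+1,\qquad\tfrac12e^{-\tau}\le\Phi_\tau'(z)\le2e^{-\tau}.
\]
\item[(c)] There is a scalar network $g$ whose flow $S_\tau$ satisfies, for $z\in I$ and $\tau\in\R$,
\[
|S_\tau(z)-z|\le\eta,\qquad e^{-5|\tau|}\le S_\tau'(z)\le e^{5|\tau|}.
\]
If moreover $z\in\Pi$ and $\tau\ge0$, then $S_\tau(z)$ lies in $\Pi$ and in the cell of $z$, and $S'_\tau(z)\le\eta^{-7}e^{-2\tau}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) It suffices to treat scalar $c^i$. Fix a smooth $\chi$ supported in $(-1/4,1/4)$ with $\chi(0)=1$. The function $\sum_i\mathrm{sign}(c^i)\chi((z-z^i)/\eta^2)$ belongs to $\mathcal F_\Lambda$. If $a_k$ are the coefficients of its approximation, then
\[
\frac12\sum_i|c^i|\le\frac1n\sum_ka_k\sum_i\sigma_k(z^i)c^i\le B\Big(\frac1n\sum_k\Big|\sum_i\sigma_k(z^i)c^i\Big|^2\Big)^{1/2}.
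\]

(b) After a cutoff outside $2I$, the function $-z$ belongs to $\mathcal F_\Lambda$. Its approximation has a zero $z_*\in[-1,1]$, and we normalize it so that $h'(z_*)=-1$. Then $h'\le-1/2$ and $|h''|\le2/\Lambda$ on $2I$. Orbits starting in $2I$ move monotonically towards $z_*$, with $|\Phi_\tau(z)-z_*|\le3He^{-\tau/2}$. Therefore
\[
|\log\Phi'_\tau(z)+\tau|\le\int_0^\tau|h'(\Phi_\theta(z))-h'(z_*)|\dd\theta\le12H/\Lambda\le\log2 .
\]

(c) In the same way, choose $g$ within $\eta^2/10$ in $C^1(2I)$ of $g_0(z)=\frac{2\eta}\pi\sin(2\pi(z-\beta)/\eta)$. On $2I$ we have $|g'|\le5$, and $g$ has the sign of $g_0$ at the points of $\Gamma\pm\eta/4$. So $g$ vanishes in every subinterval of length $\eta$, which gives the first two bounds.

Write $\varrho=\dist(z,\Gamma)$. Where $\eta^2/2\le\varrho\le3\eta/8$ we have $|g_0|\ge6\varrho/5$, so $g$ points away from $\Gamma$ and $|g|\ge\varrho$. An orbit starting in $I\cap\Pi$ thus stays in $\Pi$ and in its cell. It enters $\{\varrho\ge3\eta/8\}$ before time $\log(1/\eta)$ and remains there. In that region $g'\le-2$, whence $\log S'_\tau(z)\le7\log(1/\eta)-2\tau$.
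\end{proof}

\paragraph{Constants}
Let $K\ge2$ be the maximum of $d$, $1/\alpha$, $1/\eta$, $B$, $M$, $\Ee(\nu)$ and
\[
\sup\{|\sigma''(z)|:|z|\le(B+1)(1+\sqrt dH)\}.
\]
Set $\kappa=C_1\log K$ and $\eps=e^{-\kappa}$, where the absolute constant $C_1\ge2$ is chosen last. We write $X\lesssim Y$ if $X\le(K\kappa)^CY$ for an absolute constant $C$ that does not depend on $C_1$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. For fixed $C$, the quantity $(K\kappa)^C\eps$ tends to $0$ as $C_1\to\infty$, uniformly in $K\ge2$. A quantity that is $\lesssim\eps$ may therefore be assumed smaller than any fixed negative power of $K\kappa$. We use this finitely many times.

\paragraph{The reference flow}
Let $J_l=[(l-1)/6,l/6]$ for $1\le l\le6$. Let $\tau_1$ be the continuous function that vanishes outside $[0,1/2]$, equals $\kappa$ on $J_2$, and is affine on $J_1$ and on $J_3$. Put $\tau_2(s)=\tau_1(s-1/2)$ and
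\[
\bar F_s(x)=20\,\dot\tau_1(s)\,h(x_1)e_1+\dot\tau_2(s)\Big(g(x_1)e_1+12\sum_{j\ge2}h(x_j)e_j\Big).
\]
The flow of $\bar F$ acts on each coordinate separately. Between depths $0$ and $s$ it is
\begin{equation}\label{reference}
\Phi_{20\tau_1(s)}\ \text{ on }x_1\text{ if }s\le\tfrac12,\qquad
S_{\tau_2(s)}\ \text{ on }x_1\text{ if }s\ge\tfrac12,\qquad
\Phi_{12\tau_2(s)}\ \text{ on }x_j,\ j\ge2 .
\end{equation}

\paragraph{One neuron per layer}
On each of $J_1$ and $J_4$, the field $\bar F$ is the average of a finite list of neurons of the form $(ae_j,w_ke_j,b_k)$, with $|a|\le144d\kappa B$. Given an integer $n'$, we define $\om^\circ$ as follows.
\begin{itemize}
\item On $J_1$ and $J_4$ it cycles $n'$ times through the corresponding list, in steps of equal length, with the outer weights divided by $\alpha$.
\item On $J_2$ it takes the $n$ values $(0,w_ke_2,b_k)$, and on $J_5$ the $n$ values $(0,w_ke_1,b_k)$, in steps of equal length.
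\item On $J_3$ and $J_6$ it repeats $J_1$ and $J_4$ respectively, in reverse order and with the opposite outer weights.
\end{itemize}
In particular $|\om^\circ|\lesssim1$, and item~3 of Theorem~\ref{thm:main} follows from the bound on $B$ in Lemma~\ref{lem:dictionary}.

Since $\nu$ contributes nothing to the residuals, those of $\mu^\circ$ have the form $F^\circ_s(x)=\sum_jf_{s,j}(x_j)e_j$. They vanish on $J_2\cup J_5$, and $\sup_I|f''_{s,j}|\lesssim1$. Let $\psi^j_{s'\to s}$ be the flow of $f_{\cdot,j}$ from depth $s'$ to depth $s$, and let $\psi^j_s=\psi^j_{0\to s}$. The layers in $J_3$ and $J_6$ undo those in $J_1$ and $J_4$ exactly. Hence $\psi^j_{1/2}=\psi^j_1=\Id$, which proves item~1.

As $n'\to\infty$, the maps $\psi^j_{s'\to s}$ converge to those of the reference flow in $C^1(I)$, uniformly in $s$ and $s'$. This is the usual averaging argument. The fields are uniformly Lipschitz and bounded in $C^2_{\rm loc}$, and $\int_0^s(F^\circ-\bar F)=O(1/n')$ in $C^2_{\rm loc}$. An integration by parts shows that $F^\circ-\bar F$ and its differential have integrals $O(1/n')$ along trajectories, and Gr\"onwall's lemma concludes.

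We fix $n'$ so that, on $I$, each $\psi^j_{s'\to s}$ is within $\eta^2/4$ of the reference map and its derivative is within a factor $2$ of the reference derivative. None of the estimates below depends on $n$ or $n'$.

Set $s_1=1/4$, and $s_j=3/4$ for $j\ge2$. When the depth moves towards $s_j$, the reference flow of the $j$th coordinate is a map $\Phi_\tau$ with $\tau\ge0$, possibly preceded by a map $S_{\tau'}$ with $|\tau'|\le\kappa$. By Lemma~\ref{lem:scalar}, for $z\in I$,
\begin{equation}\label{stable}
0<(\psi^j_{s'\to s})'(z)\le4\eps^{-5}\quad\text{whenever $s$ lies between $s'$ and $s_j$.}
\end{equation}
By~\eqref{reference} we also have $|\psi^j_s(z)|\le|z|+2$ for all $s$ and all $z\in I$.

\subsection{Forward and adjoint variables near the initialization}

Fix an $\eta$-generic dataset. Let $P$ be the orthogonal projection of $\R^d$ onto $\R e_1$ and let $Q=\Id-P$. Both act on $(\R^d)^N$ point by point. We write $\rho(\mu)=\W(\mu,\mu^\circ)$.

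\begin{defn}
A parameter $\mu\in\Pp$ is
\begin{itemize}
\item \emph{confined} if $\rho(\mu)\le\eps^{11}$, $|r_\mu|\le5\eta^{-2}$ and $x^i_\mu(s)\in I^d$ for all $i$ and $s$;
\item \emph{aligned} if $|Pr_\mu|\le\eta^2/2$;
\item \emph{admissible} if it is confined and, in addition, it is aligned or $\rho(\mu)\le\eps^{18}$.
\end{itemize}
\end{defn}

If $\mu$ is aligned, the first coordinates of its outputs lie in $\Pi$ and in the cells of the corresponding $y^i_1$. These cells are pairwise distinct.

\begin{lem}[Perturbation of the residuals]\label{lem:residual}
Let $\rho(\mu)\le1$ and $\Delta_s=F_{\mu(\cdot|s)}-F^\circ_s$. Then $\zeta(s):=\sup_{I^d}(|\Delta_s|+\|\D\Delta_s\|)$ satisfies $\int_0^1\zeta\lesssim\rho(\mu)$.
\end{lem}

\begin{proof}
Let $x\in I^d$, $\om\in\Omega$, and let $\tilde\om=(\tilde u,\tilde w,\tilde b)$ belong to the support of $\mu^\circ(\cdot|s)$. Since $\sigma'$ is bounded,
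\begin{multline*}
|\phi(\om,x)-\phi(\tilde\om,x)|+\|\D_x\phi(\om,x)-\D_x\phi(\tilde\om,x)\|\\
\lesssim(1+|\om|+|\tilde\om|)\,|\om-\tilde\om|+|\tilde u|\,|\tilde w|\,\big|\sigma'(w^\top x+b)-\sigma'(\tilde w^\top x+\tilde b)\big|.
\end{multline*}
The last term vanishes unless $\tilde\om=\om^\circ(s)$. In that case it is $\lesssim|\om-\tilde\om|$, by the local bound on $\sigma''$ if $|\om-\tilde\om|\le1$ and by the bound on $\sigma'$ otherwise. We integrate against optimal couplings and use the Cauchy--Schwarz inequality, with $\Ee(\mu),\Ee(\mu^\circ)\lesssim1$.
\end{proof}

The flow of $\mu^\circ$ amplifies some perturbations by $\eps^{-20}$, so a perturbation of size $\eps^{11}$ cannot be followed from the input to the output. As for exponential dichotomies~\cite{Coppel}, we follow each coordinate from both ends instead. This is useful because the risk controls the output.

\begin{lem}[Forward variables]\label{lem:forward}
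Let $\mu$ be confined and let $x=x^i_\mu$ be one of its trajectories. Define
\[
\bar x_j(s)=\psi^j_s(x_j(0))\ \text{ for }s\le s_j,\qquad\bar x_j(s)=\psi^j_s(x_j(1))\ \text{ for }s>s_j .
\]
Then $|x_j(s)-\bar x_j(s)|\lesssim\eps^6$ and $|x_j(s)|,|\bar x_j(s)|\le7\eta^{-2}$ for all $j$ and $s$.
\end{lem}

\begin{proof}
For fixed $s$ and almost every $s'$,
\[
\frac{\mathrm d}{\mathrm ds'}\,\psi^j_{s'\to s}(x_j(s'))=(\psi^j_{s'\to s})'(x_j(s'))\,\langle\Delta_{s'}(x(s')),e_j\rangle .
\]
We integrate over $[0,s]$ if $s\le s_j$, and over $[s,1]$ otherwise, recalling that $\psi^j_{1\to s}=\psi^j_s$. In both cases~\eqref{stable} applies, so $|x_j(s)-\bar x_j(s)|\le4\eps^{-5}\int_0^1\zeta\lesssim\eps^6$. Finally $|x(0)|,|x(1)|\le6\eta^{-2}$. Hence $|\bar x_j(s)|\le6\eta^{-2}+2$ and $|x_j(s)|\le6\eta^{-2}+3\le7\eta^{-2}$.
\end{proof}

\begin{lem}[Adjoint variables]\label{lem:backward}
Let $\mu$ be admissible. Let $p$ solve~\eqref{adjoint} along a trajectory $x=x^i_\mu$, with $p(1)=\xi\in\R^d$.
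\begin{enumerate}
\item[(a)] If $Q\xi=0$, then $|p(1/4)|\gtrsim\eps^{-20}|\xi|$.
\item[(b)] If $P\xi=0$, then $\sup_s|p(s)|\lesssim\eps^{-19}|\xi|$.
\item[(c)] For every $\xi$, $|p(1/4)|+|p(3/4)|\gtrsim\eps^{-12}|\xi|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A(s)=\D F_{\mu(\cdot|s)}(x(s))$, $\gamma_j(s)=\exp(-\int_s^1A_{jj})$ and $q_j=\gamma_jp_j$. Then
\begin{equation}\label{q}
\dot q_j=-\sum_{k\ne j}A_{kj}\,\frac{\gamma_j}{\gamma_k}\,q_k,\qquad q(1)=\xi .
\end{equation}
As $\D F^\circ_s$ is diagonal, $|A_{kj}|\le\zeta$ for $k\ne j$.

\emph{Step 1: size of the $\gamma_j$.}
Lemmas~\ref{lem:residual} and~\ref{lem:forward} give $\int_0^1|A_{jj}(s)-f'_{s,j}(\bar x_j(s))|\dd s\lesssim\eps^6$. Up to a factor $2$, $\gamma_j(s)$ is therefore equal to
\[
(\psi^j_s)'(x_j(1))\ \text{ if }s>s_j,\qquad
(\psi^j_s)'(x_j(0))\,\frac{(\psi^j_{s_j})'(x_j(1))}{(\psi^j_{s_j})'(x_j(0))}\ \text{ if }s\le s_j .
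\]
The last quotient lies in $[1/16,16]$, by~\eqref{reference} and Lemma~\ref{lem:scalar}(b). It follows that
\begin{equation}\label{gamma}
\gamma_1(s)\asymp\begin{cases}e^{-20\tau_1(s)}&\text{if }s\le1/2,\\ S'_{\tau_2(s)}(x_1(1))&\text{if }s\ge1/2,\end{cases}
\qquad\qquad\gamma_j(s)\asymp e^{-12\tau_2(s)}\quad(j\ge2).
\end{equation}

\emph{Step 2: the interval $[1/2,1]$.}
Let $j,k\ge2$. By~\eqref{gamma} and Lemma~\ref{lem:scalar}(c),
\[
\gamma_j/\gamma_k\lesssim1,\qquad\gamma_j/\gamma_1\lesssim1,\qquad\gamma_1/\gamma_k\lesssim\eps^{-17}.
\]
If $\mu$ is aligned, then $x_1(1)\in\Pi$ and the last bound improves to $\gamma_1/\gamma_k\lesssim\eps^{-10}$. If it is not, then $\rho(\mu)\le\eps^{18}$. In both cases Lemma~\ref{lem:residual} shows that the matrix of the system~\eqref{q} has norm $\lesssim\eps$ in $L^1([1/2,1])$. By Gr\"onwall's lemma,
\begin{equation}\label{late}
|q(s)-\xi|\lesssim\eps|\xi|\qquad\text{for }s\in[1/2,1].
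\end{equation}

\emph{Step 3: the interval $[0,1/2]$.}
Here $\eps^{20}\lesssim\gamma_1\lesssim1$, and $\gamma_j\asymp1$ for $j\ge2$. In the variables $\hat q=Pq+\eps^{10}Qq$, every coefficient of~\eqref{q} is $\lesssim\eps^{-10}\zeta$, so its integral is $\lesssim\eps$. Thus $|\hat q(s)-\hat q(1/2)|\lesssim\eps|\xi|$. Together with~\eqref{late}, this gives
\begin{equation}\label{early}
|q_1(s)-\xi_1|\lesssim\eps|\xi|,\qquad|Qq(s)|\lesssim\eps^{-9}|\xi|\qquad\text{for }s\in[0,1/2].
\end{equation}

\emph{Step 4: conclusion.}
By~\eqref{gamma}, $|p(1/4)|\gtrsim\eps^{-20}|q_1(1/4)|$ and $|p(3/4)|\gtrsim\eps^{-12}|Qq(3/4)|$. By~\eqref{late} and~\eqref{early}, $|q_1(1/4)|+|Qq(3/4)|\ge|\xi|/2$, which proves~(c). If $Q\xi=0$, then $|q_1(1/4)|\ge|\xi|/2$, which proves~(a). If $P\xi=0$, then on $[0,1/2]$ we have $|p_1|\lesssim\eps^{-20}\cdot\eps|\xi|$ and $|Qp|\lesssim\eps^{-9}|\xi|$. On $[1/2,1]$ every $\gamma_j$ is $\gtrsim\eps^{12}$, so $|p|\lesssim\eps^{-12}|\xi|$. This proves~(b).
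\end{proof}

We now transfer these bounds to the gradient. The first two inequalities below separate the time scales, and the third is a P-\L{} inequality.

\begin{prop}\label{prop:G}
Let $\mu$ be admissible and $\xi\in(\R^d)^N$. Then
\[
\|G_\mu P\xi\|\gtrsim\eps^{-20}|P\xi|\qquad\text{and}\qquad\|G_\mu Q\xi\|\lesssim\eps^{-19}|Q\xi| .
\]
If $\mu$ is also aligned, then $\|G_\mu\xi\|\gtrsim\eps^{-12}|\xi|$.
\end{prop}

\begin{proof}
We have $N\lesssim1$, $\Ee(\mu)\lesssim1$, and $\|\D_\om\phi(\om,x)\|\lesssim1+|\om|$ for $x\in I^d$. So the upper bound follows from Lemma~\ref{lem:backward}(b). Write $\mathbf p=(p^i)_i$. By parts (a) and (c) of that lemma, it remains to show that, for every $\xi$,
\begin{equation}\label{claim}
\|G_\mu\xi\|\gtrsim|\mathbf p(1/4)|,\qquad\text{and}\qquad\|G_\mu\xi\|\gtrsim|\mathbf p(3/4)|\ \text{ if $\mu$ is aligned.}
\end{equation}

Let $c=\mathbf p(1/4)$. Since $F^\circ=0$ on $J_2$, equation~\eqref{adjoint} and Lemma~\ref{lem:residual} give $|\mathbf p(s)-c|\lesssim\eps^{11}|c|$ on $J_2$. We restrict the integral in~\eqref{upart} to $s\in J_2$, take its square root, and modify it in four steps.
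\begin{itemize}
\item Replacing $p^i(s)$ by $c^i$ changes it by $\lesssim\eps^{11}|c|$.
\item Replacing the measure of integration $\mu$ by $\mu^\circ$, with the trajectories kept fixed, changes it by $\lesssim\eps^{11}|c|$. Indeed, the sum over $i$ is now Lipschitz in $\om$ with constant $\lesssim|c|$.
\item Discarding the part $(1-\alpha)\nu$ of $\mu^\circ$ can only decrease it.
\item The remaining neurons read only the second coordinate of $x^i_\mu(s)$. Replacing it by $\bar x^i_2(s)=x^i_2$ changes the result by $\lesssim\eps^6|c|$, by Lemma~\ref{lem:forward}.
\end{itemize}
What is left is
\[
\Big(\frac\alpha{6n}\sum_k\Big|\sum_i\sigma_k(x^i_2)c^i\Big|^2\Big)^{1/2}\ge\frac{\sqrt{\alpha/6}}{2B}\,|c|,
\]
by Lemma~\ref{lem:scalar}(a). This term dominates the errors, which proves the first half of~\eqref{claim}.

The second half is obtained in the same way on $J_5$, with $c=\mathbf p(3/4)$. There the neurons read the first coordinate, and $\bar x^i_1(s)$ is constant, equal to $z^i=\psi^1_{3/4}(x^i_1(1))$. If $\mu$ is aligned, the points $S_\kappa(x^i_1(1))$ lie in $\Pi$ and in distinct cells, so they are at mutual distance at least $\eta^2$. Each $z^i\in I$ is within $\eta^2/4$ of the corresponding point, and Lemma~\ref{lem:scalar}(a) applies again.
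\end{proof}

\subsection{Convergence in two phases}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only item~2 remains. Let $\mathcal U$ be a ball around $\mu^\circ$ of radius at most $\eps^{19}$. By Proposition~\ref{prop:facts}, we can take it so small that $\sup_s|x_{\mu_0}(s)-x_{\mu^\circ}(s)|\le1$ for all $\mu_0\in\mathcal U$ and all inputs with $|x|\le\eta^{-1}$. This choice does not depend on the dataset.

Consider a gradient flow with $\mu_0\in\mathcal U$, and write $\rho_t=\rho(\mu_t)$ and $G=G_{\mu_t}$. The risk is non-increasing, so
\[
|r_t|\le|r_0|\le\sqrt N(2\eta^{-1}+1)\le5\eta^{-2}.
\]
In particular $L(\mu_0)\lesssim1$.

Suppose that $\rho_t\le\eps^{11}$ on an interval $[0,t']$. The largest absolute value of a coordinate along the $N$ trajectories is continuous in $t$ and is less than $H$ at $t=0$. By Lemma~\ref{lem:forward} it takes no value in $(7\eta^{-2},H]$. Hence $\mu_t$ is confined on $[0,t']$.

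Let $T$ be the supremum of the times $t'$ such that $\mu_t$ is admissible on $[0,t']$, and let $t_1=\eps^{38}$. For $t\le2t_1$, Lemma~\ref{lem:length} gives $\rho_t\lesssim\eps^{19}$, hence $\rho_t\le\eps^{18}$. Thus $T\ge2t_1$.

\emph{First phase: the flow becomes aligned and stays so.}
For a.e.\ $t<T$, Proposition~\ref{prop:facts} gives
\[
N\frac{\mathrm d}{\mathrm dt}|Pr_t|^2=-2\langle GPr_t,\,GPr_t+GQr_t\rangle\le-\|GPr_t\|^2+\|GQr_t\|^2 .
\]
By Proposition~\ref{prop:G}, there is a constant $\Theta$ with $1\le\Theta\lesssim1$ such that
\[
\frac{\mathrm d}{\mathrm dt}|Pr_t|^2\le-\Theta^{-1}\eps^{-40}|Pr_t|^2+\Theta\eps^{-38}.
\]
For $t\in[t_1,T)$ we obtain $|Pr_t|^2\le|r_0|^2\exp(-\eps^{-2}/\Theta)+\Theta^2\eps^2\lesssim\eps^2$. Therefore
\begin{equation}\label{aligned}
|Pr_t|\le\eta^2/4\qquad\text{for }t\in[t_1,T).
\end{equation}

\emph{Second phase: the risk goes to zero.}
On $[t_1,T)$ the flow is aligned. Since $\nabla L[\mu_t]=Gr_t/N$, Proposition~\ref{prop:G} gives $\|\nabla L[\mu_t]\|^2\ge mL(\mu_t)$ with $m\gtrsim\eps^{-24}$. By Lemma~\ref{lem:length}, the curve has length $\lesssim\eps^{12}$ on this interval. Therefore
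\begin{equation}\label{close}
\rho_t\le\eps^{11}/2\qquad\text{for }t\in[0,T).
\end{equation}
If $T$ were finite, then by~\eqref{aligned}, \eqref{close} and continuity the flow would remain aligned, with $\rho_t\le\eps^{11}$, for some time after $T$. It would remain admissible, which contradicts the definition of $T$. So $T=\infty$.

The curve has finite length, so it converges in $\Pp$. Finally $m\ge1$ and $t_1\le\log2$, whence
\[
L(\mu_t)\le e^{-m(t-t_1)_+}L(\mu_0)\le2e^{-t}L(\mu_0).
\]
By continuity of $L$, the limit has zero risk.
\end{proof}

\subsection{Satisfying the genericity condition by randomization}

Any dataset with distinct inputs and distinct labels is generic in most frames, once $\eta$ is small.

\begin{cor}\label{cor:random}
Let $N\ge1$, $R,\delta>0$ and $\vartheta\in(0,1)$, and set
\[
\eta=\min\Big\{\frac14,\ \frac1R,\ \frac{\vartheta}{N^2\sqrt d/\delta+2N}\Big\}.
\]
Draw the basis and the offset of the frame uniformly and independently, and let $\mu^\circ$ be given by Theorem~\ref{thm:main}. Consider any dataset of size $N$ in the ball of radius $R$, with $|x^i-x^{i'}|\ge\delta$ and $|y^i-y^{i'}|\ge\delta$ for $i\ne i'$. With probability at least $1-\vartheta$, every gradient flow from $\mu^\circ$ converges to a parameter that interpolates the data, and $L(\mu_t)\le2e^{-t}L(\mu^\circ)$.
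\end{cor}

\begin{proof}
If $e$ is uniform on the unit sphere and $|v|\ge\delta$, then $\mathbb P(|\langle v,e\rangle|<\eta)\le\sqrt d\,\eta/\delta$. Indeed, for $d\ge3$ the density of a coordinate of $e$ is at most $\sqrt{d/(2\pi)}$, and for $d=2$ one uses $\frac2\pi\arcsin z\le z$ on $[0,1]$. Given the basis, $\mathbb P(\dist(y^i_1,\Gamma)<\eta^2)=2\eta$. The dataset thus fails to be $\eta$-generic with probability at most $N^2\sqrt d\,\eta/\delta+2N\eta\le\vartheta$.
\end{proof}

For the activations in item~3 of Theorem~\ref{thm:main}, the new weights are polynomial in $N$, $d$, $R$, $1/\delta$, $1/\vartheta$, $1/\alpha$ and $\Ee(\nu)$.

The assumption $d\ge2$ is necessary, because a NODE on the line is increasing. Some exceptional datasets are unavoidable as well. This is an instance of the classical obstruction to continuous motion planning~\cite{Farber}, and we include the argument for completeness.

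\begin{prop}\label{prop:obstruction}
Let $\mu_0$ be compactly supported, $N=2$ and $x^1\ne x^2$. There is a unit vector $v$ such that, for the labels $y^1=v$ and $y^2=-v$, the gradient flow satisfies $L(\mu_t)\ge1/2$ for all $t$.
\end{prop}

\begin{proof}
The characteristics solve an ODE in the Banach space $C(\mathrm{supp}\,\mu_0,\Omega)$. As $\sigma$ is $C^2$, its right-hand side is Lipschitz on bounded sets, jointly in the unknown and in $v$. Hence $V_t(v)=x^1_{\mu_t}(1)-x^2_{\mu_t}(1)$ is continuous in $(t,v)$. It never vanishes, and $V_0$ is constant.

Suppose that for each $v$ the risk eventually falls below $1/2$. By monotonicity of the risk and compactness of the sphere, this has happened for all $v$ at a common time $T$. Since $L(\mu_T)\ge|V_T(v)-2v|^2/8$, we get $\langle V_T(v),v\rangle>0$ for all $v$. Then $V_T/|V_T|$ is homotopic both to the identity of the sphere and to a constant, which is impossible.
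\end{proof}

\section{Conclusion}

We gave two improvements of the convergence theorem of~\cite{BPV}. For general initializations, the admissible initial risk is quadratic in $\lambda_0/N$, and the exponent of $\lambda_0$ is optimal. For a suitable identity initialization, neither a small risk nor a large width is needed: in dimension at least two, gradient flow on the unmodified model fits any dataset with distinct inputs and distinct labels, with probability as close to one as desired.

Several questions are left open.
\begin{itemize}
\item The parameter $\mu^\circ$ is within $\alpha$ of $\nu$ in total variation, but it is not close to $\nu$ for $\W$. We do not prove that gradient flow from a plain Fixup initialization converges for almost every dataset.
\item The weights move very little, and the squeezes amplify their effect. The result is not a statement about feature learning or generalization.
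\item The flow is stiff, so its fast rate is not a bound on computational cost. Such a bound would require tracking the step size and the depth of a discretization.
\item Theorem~\ref{thm:main} concerns the square loss and finitely many samples. Other losses and continuous data distributions are not covered.
\end{itemize}

\appendix
\section{Approximation by scalar networks}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
The activation is not affine and has a bounded derivative, so it is not a polynomial. For a non-polynomial $\sigma\in C^2(\R)$, the span of the functions $\sigma(wz+b)$ is dense in $C^2$ on compact intervals~\cite[Thm.~4.1]{Pinkus}. By the Arzel\`a--Ascoli theorem, $\mathcal F_\Lambda$ is relatively compact in $C^2([-\Lambda,\Lambda])$. It is thus covered by finitely many balls of radius $1/\Lambda$ centered in this span. We take for $(\sigma_k)$ all the neurons appearing in the centers, and for $B$ a bound on their weights and coefficients.

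We turn to the quantitative statement, where constants may depend on $\sigma$. On $[-\Lambda,\Lambda]$, a function $f\in\mathcal F_\Lambda$ has a Fourier expansion
\[
f(z)=\sum_{\theta\in(\pi/\Lambda)\mathbb Z}c_\theta\,e^{\mathrm i\theta z},\qquad|c_\theta|\le\Lambda\min(1,\theta^{-4}).
\]
For $C$ large, discarding the terms with $|\theta|>C\Lambda^3$ changes $f$ by at most $1/(3\Lambda)$ in $C^2$. There remain $O(\Lambda^4)$ frequencies. If $\sigma=\cos$, we use the weights $(w,b)=(\theta,0)$ and $(\theta,\pi/2)$, and $B=O(\Lambda^5)$ suffices.

Assume now that $\sigma''(z)=O(|z|^{-3})$, and let $\tilde\sigma(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$. This is the convolution of $\sigma''$ with $(1-|z|)_+$, so $\tilde\sigma$, $\tilde\sigma'$ and $\tilde\sigma''$ are $O(|z|^{-3})$. The Fourier transform of $\sigma''$ is continuous and not identically zero, and that of $(1-|z|)_+$ has isolated zeros. Hence $Z=\int\tilde\sigma(b)e^{-\mathrm i\theta_0b}\dd b$ is non-zero for some $\theta_0\ne0$, and
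\[
e^{\mathrm i\theta z}=\frac1Z\int_\R\tilde\sigma\Big(\frac{\theta}{\theta_0}z+b\Big)e^{-\mathrm i\theta_0b}\dd b .
\]
We insert this identity in the truncated series and restrict the integrals to $|b|\le\Lambda'=C'\Lambda^6$. Since $|\theta z/\theta_0|=O(\Lambda^4)$, each integral changes by $O(\Lambda^6/\Lambda'^2)$ in $C^2([-\Lambda,\Lambda])$. The total error is $O(\Lambda^{11}/\Lambda'^2)$, which is at most $1/(3\Lambda)$ for $C'$ large.

Finally we replace the integrals by Riemann sums on a uniform grid of $n''$ points. For $n''$ large this adds an error of at most $1/(3\Lambda)$ in $C^2$, uniformly in $f$. Taking the real part gives a combination of $n=O(\Lambda^4n'')$ neurons that do not depend on $f$. Their weights are $O(\Lambda^6)$ and their coefficients are $O(\Lambda\Lambda'/n'')$. Written in the form $\frac1n\sum_ka_k\sigma_k$, this combination has $|a_k|=O(\Lambda^{11})$.
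\end{proof}

\end{document}
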